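# How Much Epistemic Uncertainty Can Post-processing Create? A Sharp Limit for Axiomatic Uncertainty Measures in Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Applying the same transformation to every prediction in an ensemble should not create epistemic uncertainty. We determine how close an additive uncertainty decomposition can come to this ideal while satisfying the six regression axioms of Bülte et al. We allow only 1-Lipschitz transformations, possibly random, and measure the largest factor by which they increase the epistemic uncertainty of an ensemble specified to $k$ bits of precision. For a positive nondecreasing sequence $(a_k)$, a factor $O(a_k)$ is compatible with the axioms **if and only if** $\sum_k k/a_k<\infty$. Thus no measure achieves a bounded factor, or even $O(k^2\log k)$, whereas an explicit measure achieves $O(k^2\log^2 k)$. For the energy score, which is known to satisfy the axioms, the factor is exponential in $k$. Without the axiom on the convex order of first-order distributions, a bounded factor becomes possible.

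## 1 Introduction

Predictive uncertainty is commonly split into an *aleatoric* part, due to randomness in the outcome, and an *epistemic* part, due to ignorance of its distribution. Neither part is observable, so measures of them are often judged by their formal properties.

For regression, Bülte et al. (2025a) propose six axioms and show that both standard choices fail. Variance overlooks disagreement between distributions with equal means. Differential entropy can be negative, and it can decrease under a mean-preserving spread. They ask whether some measure satisfies all six axioms, and suggest extending the list. The energy score answers the first question (Bülte et al., 2025b). It is therefore natural to ask whether one measure can have all the advantages of variance and entropy.

One advantage of entropy is missing from the list. Its epistemic part is a mutual information, so it obeys the *data-processing inequality*. This matters whenever a user works with a derived quantity, such as the speed computed from a predicted wind vector. If the measure reports that the models nearly agree about the vector, it should not report substantial disagreement about the speed.

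**Contributions.** We show that the axioms are incompatible with data processing, even when only contractions and independent noise are allowed and an arbitrary constant factor may be lost. We then determine exactly how fast this factor must grow with the precision of the predictions. The lower bound requires no smoothness of the measure. The matching construction satisfies all six axioms in every dimension and improves exponentially on the energy score.

## 2 Quantifying and post-processing uncertainty

### 2.1 Uncertainty representation

Let $\mathcal P$ be the set of compactly supported probability measures on $\mathbb R^d$. An *ensemble* is a finitely supported second-order distribution $Q=\sum_i w_i\delta_{P_i}$ with $P_i\in\mathcal P$ and $w_i>0$. Its predictive mixture is $\overline P=\sum_iw_iP_i$. Post-processing generally leaves any fixed parametric family, so we let each distribution serve as its own parameter.

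### 2.2 Uncertainty quantification

A functional $H:\mathcal P\to\mathbb R$ generates measures of total, aleatoric, and epistemic uncertainty by

$$
\mathrm{TU}(Q)=H(\overline P),\qquad \mathrm{AU}(Q)=\mathbb E_Q H(P),\qquad \mathrm{EU}(Q)=\mathrm{TU}(Q)-\mathrm{AU}(Q).\tag{1}
$$

The entropy- and variance-based decompositions have this form. So do the decompositions obtained by evaluating a proper scoring rule at the predictive mixture. We write $\mathbb V(P)=\mathbb E|Y-\mathbb EY|^2$ for $Y\sim P$.

### 2.3 Post-processing

A *post-processing* is a random 1-Lipschitz map $T:\mathbb R^d\to\mathbb R^d$, independent of the outcome, with $T(0)$ bounded. Examples include projections, clipping, absolute values, and addition of bounded noise. We write $TP$ for the law of $T(Y)$, extend this notation linearly to signed measures, and put $TQ=\sum_iw_i\delta_{TP_i}$.

The Lipschitz restriction is needed because uncertainty may carry units, in which case stretching the outcome legitimately increases it.

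## 3 Formal properties

In our setting, the axioms of Bülte et al. (2025a) are the following. Here $\le_{\rm cx}$ denotes the convex order.

> **A0:** TU, AU, and EU are nonnegative.
>
> **A1:** $\mathrm{EU}(Q)=0$ exactly when all members of $Q$ coincide.
>
> **A2:** EU is monotone in the convex order of second-order distributions.
>
> **A3:** $P\le_{\rm cx}P'$ implies $H(P)\le H(P')$.
>
> **A4:** All three measures are translation invariant.
>
> **A5:** Scaling the outcome by $a>0$ changes each measure $M$ to $g(a)M+c(a)$, for nondecreasing functions $g>0$ and $c$.

We call $H$ *admissible* if all six hold.

A0 and A1 make $H$ strictly concave. By A4, we may subtract a constant so that $H$ vanishes on point masses. This leaves EU unchanged, and $H\ge0$ still holds by A3. After this normalization, A5 forces $c=0$ and $g(ab)=g(a)g(b)$. Hence $g(a)=a^\alpha$ for some $\alpha\ge0$, the *degree* of $H$.

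Conversely, every nonnegative, strictly concave, translation-invariant functional that satisfies A3 and is homogeneous of positive degree is admissible. A2 is automatic, because comparable ensembles have the same mixture and $-H$ is convex.

**Definition 3.1 (Precision).** An ensemble has *precision* $k\in\{1,2,\dots\}$ if $\overline P$ is finitely supported, each atom has mass at least $2^{-k}$, and distinct atoms are at least $2^{-k}\operatorname{diam}(\operatorname{supp}\overline P)$ apart.

**Definition 3.2 (Amplification).** The *amplification* $\Lambda_k\in[1,\infty]$ of $H$ is the least constant such that

$$
\mathrm{EU}(TQ)\le\Lambda_k\,\mathrm{EU}(Q)
$$

for every ensemble $Q$ of precision $k$ and every post-processing $T$.

The sequence $(\Lambda_k)$ is nondecreasing, and exact data processing would mean $\Lambda_k=1$. We use the convention $1/\infty=0$.

## 4 Comparison of existing measures

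*Entropy.* Mutual information never increases under post-processing. However, the entropy-based decomposition violates A0 and A3.

*Variance.* Give equal weight to $\delta_0$ and $\frac12(\delta_{-1}+\delta_1)$. The means agree, so EU is zero. After applying $T(y)=|y|$, it is positive. Thus $\Lambda_2=\infty$.

*Energy score.* The functional $H(P)=\frac12\mathbb E|Y-Y'|$, with $Y,Y'\sim P$ independent, is admissible. On the line, two equally weighted members with distribution functions $F_0,F_1$ have $\mathrm{EU}=\frac14\int(F_0-F_1)^2$.

Take the uniform distributions on the even and on the odd points of $\{0,\dots,2n-1\}$. Then $\mathrm{EU}=1/(4n)$. The map $T(y)=\operatorname{dist}(y,2\mathbb Z)$ turns the members into $\delta_0$ and $\delta_1$, for which $\mathrm{EU}=1/4$. Therefore $\Lambda_k\ge2^{k-1}$.

## 5 Assessment of all admissible measures

The following results hold in every dimension $d\ge1$. Their proofs are in Appendix A.

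**Proposition 5.1.** *If $H$ satisfies A0, A1, A3, and A4, then $\Lambda_k\ge ck$ for some $c=c(H)>0$.*

Data processing therefore cannot be added as a seventh axiom, even up to a constant. With A5, the obstruction is stronger.

**Proposition 5.2.** *Every admissible $H$ satisfies*

$$
\sum_{k\ge1}\frac{k}{\Lambda_k}<\infty .
$$

*If its degree is $\alpha<2$, then $\Lambda_k\ge2^{(2-\alpha)(k-1)}/32$ for $k\ge4$. If $\alpha>2$, then $\Lambda_9=\infty$.*

Only measures that scale like the variance can avoid exponential amplification. In particular, replacing $|Y-Y'|$ in the energy score by $|Y-Y'|^\alpha$ with $\alpha<2$ does not help.

For degree two, the proof compares adding noise in one large step with adding it in many small steps. Between the small steps, we reveal information at many scales simultaneously. Data processing bounds both the uncertainty added by a small step and the uncertainty removed by a revelation. The difference between these bounds accumulates over scales, which yields the series.

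**Proposition 5.3.** *Let $(a_k)$ be positive and nondecreasing, with $\sum_kk/a_k<\infty$. There is an admissible $H$ of degree two with $\Lambda_k=O(a_k)$.*

Together, Propositions 5.2 and 5.3 give the announced criterion. For example, $O(k^2\log k)$ is impossible, while $O(k^2\log^{1+\epsilon}k)$ is attainable for every $\epsilon>0$.

*The construction.* Let $Z\in[-1,1]^d$ have independent coordinates, each a sum of four independent uniform variables on $[-\frac14,\frac14]$. Let $\kappa$ be its density. For a signed measure $\nu$ and a scale $\varepsilon>0$, write

$$
\nu_\varepsilon(x)=\int\kappa(x-y/\varepsilon)\,\nu(dy).
$$

For $k\in\mathcal K=\{2,4,8,\dots\}$, put $\eta_k=2^{-9k}$ and define

$$
\Psi_k(z)=\eta_k\log\eta_k-(z+\eta_k)\log(z+\eta_k),\qquad
J_{k,\varepsilon}(P)=\varepsilon^2\int\big[\Psi_k(P_\varepsilon)-\Psi_k(\kappa)\big]\,dx .
$$

This is a regularized entropy of the outcome observed at resolution $\varepsilon$. Choose weights $\lambda_k\propto k^2/a_{k/2}$ summing to one over $\mathcal K$, which is possible by Cauchy condensation. Average over resolutions around $\sqrt v$:

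$$
F(v,P)=\sum_{k\in\mathcal K}\lambda_k\int_0^\infty J_{k,\varepsilon}(P)\,\mu_{k,v}(d\varepsilon),\qquad
\mu_{k,v}(d\varepsilon)=\frac{1}{k\cosh\!\big(k^{-1}\log(\varepsilon/\sqrt v)\big)}\frac{d\varepsilon}{\varepsilon}.
$$

Finally, let the distribution select its own scale. With $\rho(x,v)=(|x|^2+v)\log(1+|x|^2/v)$ and a sufficiently small $c_0=c_0(d)>0$, set

$$
H(P)=\inf_{t\in\mathbb R^d,\ v>0}\Big\{v+\mathbb E_P\big[|Y-t|^2+\rho(Y-t,v)\big]+c_0F(v,P)\Big\}.\tag{2}
$$

The entropy terms detect disagreement at every resolution, the quadratic term secures A3, and the optimization over $v$ secures A5.

**Proposition 5.4.** *Let $I$ denote mutual information, with $Z$ independent of $Y\sim P$. The functional*

$$
H(P)=\int_0^\infty I(Y;Y+\varepsilon Z)\,\varepsilon^{-1/2}\,d\varepsilon
$$

*satisfies every axiom except A3, and $\sup_k\Lambda_k<\infty$.*

Thus the conflict is caused by A3, although that axiom is stated for aleatoric uncertainty alone.

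## 6 Related work

The axioms of Bülte et al. (2025a) build on the classification framework of Wimmer et al. (2023). Fishkov et al. (2025) and Bülte et al. (2025b) develop regression measures from proper scoring rules, and the latter establish the relevant properties of the energy score. Goring et al. (2026) satisfy a modified list of axioms using a different order and a non-additive decomposition.

Jiao et al. (2014) show that, on alphabets with at least three letters, a Bregman divergence invariant under sufficient transformations is a multiple of the Kullback–Leibler divergence. Harremoës (2017) extends this to regret functions. Their hypotheses are exact and ignore the geometry of the outcome space, so they do not settle the question for contractions or up to a factor. Xu et al. (2020) observe that processing can increase information measured relative to a restricted class of predictors. We know of no earlier bound on amplification under the regression axioms.

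Our proofs use several established ideas. Concave uncertainty functionals go back to DeGroot (1962). Slow revelation underlies the maximal-variation results of Mertens and Zamir (1977) and Neyman (2013). Playing $\ell_1$ geometry against a quadratic bound is in the spirit of Enflo (1969). Multiscale decompositions are standard in transport (Weed and Bach, 2019) and in chaining with mutual information (Asadi et al., 2018). Shifted multiscale entropies appear in Bubeck et al. (2018).

## 7 Discussion

Every admissible measure can report much more epistemic uncertainty about a contraction of the target than about the target itself. The unavoidable factor is slightly more than quadratic in the number of bits of precision, so the exponential factor of the energy score is far from necessary.

**Limitations.** We consider decompositions of the form (1) that are defined on all compactly supported distributions, including sample-based ones. The upper bounds concern finitely supported inputs, with constants depending on the dimension. We have not evaluated (2) empirically.

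**Future work.** It remains to find the optimal dependence on dimension, and to decide whether the criterion changes when only deterministic post-processings are allowed.

## A Proofs of Propositions

### A.1 Lower bounds

Here $H$ satisfies A0, A1, A3, and A4, and vanishes on point masses. We work on the first coordinate axis, since a post-processing of this line extends to $\mathbb R^d$ by projecting first. We assume $\Lambda_1<\infty$, as otherwise there is nothing to prove. Constants $c>0$ may depend on $H$. Put

$$
\tau_\ell=\tfrac12(\delta_{-\ell}+\delta_\ell),\qquad h(\ell)=H(\tau_\ell)>0 .
$$

**Lemma A.1.** *For $j\ge3$, we have $h(2^{-j})\le32\cdot4^{-j}\Lambda_{j+1}h(1)$.*

*Proof.* Let $\ell=2^{1-j}$, and let $O$ be uniform on the odd multiples of $\ell$ in $(-\frac12,\frac12)$. Let $Q$ give equal weight to

$$
P_0=\tfrac12\tau_1+\tfrac12\,O*\tau_\ell,\qquad P_1=\tfrac12\tau_1+\tfrac12O .
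$$

This ensemble has precision $j+1$.

For laws with equal means, the convex order is the pointwise order of the functions $C_P(x)=\mathbb E_P(Y-x)_+$. The difference $C_{O*\tau_\ell}-C_O$ is at most $\ell^2$ and vanishes outside $[-\frac12,\frac12]$. The difference $C_{\tau_1}-C_O$ is nonnegative, and at least $\frac14$ on that interval. Hence

$$
\overline P\le_{\rm cx}P_0\le_{\rm cx}(\tfrac12+2\ell^2)\tau_1+(\tfrac12-2\ell^2)O .
$$

The function $x\mapsto H(x\tau_1+(1-x)O)$ is concave on $[0,1]$, with values in $[0,h(1)]$. Its slopes to the right of $\frac12$ are therefore at most $2h(1)$. By A3,

$$
\mathrm{EU}(Q)\le\tfrac12\big(H(P_0)-H(P_1)\big)\le2\ell^2h(1).
$$

For $i=0,1,2$, choose a 1-Lipschitz map $T_i$ that equals $\operatorname{dist}(\cdot,2\ell\mathbb Z)$ on $[-\frac12,\frac12]$, sends $i$ of the points $\pm1$ to $\ell$, and sends the others to $0$. With $b(p)=H((1-p)\delta_0+p\delta_\ell)$,

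$$
\mathrm{EU}(T_iQ)=b\big(\tfrac{i+1}4\big)-\tfrac12b\big(\tfrac i4\big)-\tfrac12b\big(\tfrac{i+2}4\big).
$$

Adding these with coefficients $1,2,1$ gives $b(\frac12)=h(\ell/2)$. Thus $h(\ell/2)\le8\Lambda_{j+1}\ell^2h(1)$. ∎

Let $W_1$ be the 1-Wasserstein distance. On the line it equals both the $L^1$ distance between distribution functions and the largest difference of expectations of a 1-Lipschitz function.

**Lemma A.2.** *If $Q$ has precision $k$ and its members are supported in $[-1,1]$, then*

$$
\mathrm{EU}(Q)\ge\frac c{\Lambda_{k+1}}\,\mathbb E_Q W_1(P,\overline P)^2 .
$$

*Proof.* Let $U$ be uniform on $[-1,2]$, and let $\operatorname{clip}$ be the projection onto $[0,1]$. For $|x|\le1$, the law of $\operatorname{clip}(x+U)$ is

$$
L_x=\tfrac13\mathrm{Unif}[0,1]+\tfrac{1-x}3\delta_0+\tfrac{1+x}3\delta_1,
$$

which is affine in $x$. Thus $g(x)=H(L_x)$ is strictly concave, and $\beta=g(0)-\frac12g(\frac12)-\frac12g(-\frac12)$ is positive.

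On $[-\frac12,\frac12]$, the continuous function $g(x)-x[g(\frac12)-g(-\frac12)]+\beta x^2$ is larger at $0$ than at either endpoint. It therefore has an interior maximizer $x_0$. With $r=\frac12-|x_0|$, we obtain

$$
g(x_0)-\tfrac12g(x_0+z)-\tfrac12g(x_0-z)\ge\beta z^2\qquad(|z|\le r).
$$

Fix a member $P$ and put $M=\frac12(P+\overline P)$. The equally weighted ensemble of $P$ and $\overline P$ has precision $k+1$. Choose a 1-Lipschitz $f$ with $\int f\,d(P-\overline P)=W_1(P,\overline P)$ and $\int f\,dM=0$. Then $|f|\le2$ on $[-1,1]$.

The post-processing $T(y)=\operatorname{clip}(x_0+rf(y)/2+U)$ sends $P$ and $\overline P$ to $L_{x_0\pm z}$, where $z=rW_1(P,\overline P)/4$. Consequently,

$$
H(M)-\tfrac12H(P)-\tfrac12H(\overline P)\ge\frac{\beta r^2}{16\Lambda_{k+1}}W_1(P,\overline P)^2 .
$$

Average over $P\sim Q$ and use $\mathbb E_QH(M)\le H(\overline P)$. ∎

Let $\mathcal B_m$ consist of the distributions on $16^{-m}\mathbb Z\cap(-1,1)$ whose atoms all have mass at least $8^{-m}$. Define the largest increase in $H$ per unit of added variance at this scale:

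$$
u_m=\sup_{P\in\mathcal B_m}256^m\big[H(P*\tau_{16^{-m}})-H(P)\big].
$$

By A4, the bracket is the EU obtained by adding noise with law $P$ to the equally weighted ensemble of $\delta_{\pm16^{-m}}$. That ensemble has precision one, so

$$
0\le u_m\le\Lambda_1\,256^m\,h(16^{-m}).\tag{3}
$$

**Lemma A.3.** *For every $m\ge1$, we have $u_{2m}\ge u_m+cm^2/\Lambda_{8m+2}$.*

*Proof.* Fix $P\in\mathcal B_m$ and put $\ell_j=16^{j-2m}$ for $0\le j\le m$. We construct a random sequence of laws that starts at $P$ and ends at $P*\tau_{\ell_m}$.

*Step 1: the process.* There are registers $j=0,\dots,m-1$. Each holds an integer $n_j$ and is either closed or open.

- A closed register represents the law of $\ell_j\xi n_j$, where $\xi$ is a fair sign.
- An open register also holds a bias $b_j\in[-\frac12,\frac12]$. It represents the law of $\ell_j\xi(n_j+\zeta)$, where $\zeta$ is an independent sign with mean $b_j$.

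To *close* an open register, draw $\zeta$ and replace $n_j$ by $n_j+\zeta$. This preserves its law on average. A closed register convolved with $\tau_{\ell_j}$ has the same law as that register opened with bias zero. Call a register *active* if it is open and $|b_j|<\frac12$.

Initially all registers are closed and hold zero. The current law $R$ is the convolution of $P$, all register laws, and possibly one extra factor $\tau_{\ell_j}$, called a *token*. The procedure $\mathsf{Make}(j)$ produces the token $\tau_{\ell_j}$.

$\mathsf{Make}(0)$ is called a *tick*. It changes the bias of each active register $j$ by $\frac12 16^{-j}\sigma_j$, with independent fair signs $\sigma_j$. It then convolves $R$ with a new token $\tau_{\ell_0}$.

$\mathsf{Make}(j+1)$ repeats the following until $|n_j|=16$:

1. Run $\mathsf{Make}(j)$.
2. Close register $j$ if it is open.
3. Absorb the token by opening register $j$ with bias zero. This does not change $R$.
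4. Unless $2\le|n_j|\le6$, close the register immediately.

On termination, register $j$ is closed and has law $\tau_{\ell_{j+1}}$. Declare this factor to be the token and reset $n_j$ to zero.

Running $\mathsf{Make}(m)$ takes $P$ to $P*\tau_{\ell_m}$. Apart from the convolutions with $\tau_{\ell_0}$, every operation preserves the conditional mean of $R$.

At the start of a tick there is no token, and each register $j$ is supported in $\ell_j\mathbb Z\cap[-15\ell_j,15\ell_j]$. Hence the registers below $j$ together contribute less than $\ell_j$ in absolute value. Every atom of a register has mass at least $\frac18$. It follows that $R\in\mathcal B_{2m}$ both before and after the biases are updated. In particular, an ensemble with mixture $R$ has precision $8m+1$.

*Step 2: many registers are active.* Let $N_j$ be the number of ticks in a call of $\mathsf{Make}(j)$. Successive calls have independent, identically distributed lengths, determined by the randomness of the registers below $j$. Given these lengths, the successive closing signs of register $j$ are independent, and they are fair by symmetry.

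The values of $n_j$ in operation 3 therefore follow a simple random walk stopped at $\pm16$. By induction, $N_j$ has the law of the exit time of a simple random walk from $(-16^j,16^j)$. The classical exit-time formulas give

$$
\mathbb EN_j=256^j,\qquad\operatorname{Var}N_j\le\tfrac23(\mathbb EN_j)^2 .
$$

Whenever register $j$ is left open, it is active for $\min(N_j,N_j')$ ticks. Here $N_j'$ is the time its bias needs to reach $\pm\frac12$, which is an independent copy of $N_j$. We have

$$
\mathbb E\min(N_j,N_j')=\mathbb EN_j-\tfrac12\mathbb E|N_j-N_j'|\ge(1-3^{-1/2})\,256^j .
$$

Before reaching $\pm16$, the walk visits $n$ an average of $16-|n|$ times. Thus each call of $\mathsf{Make}(j+1)$ leaves the register open an average of $2\sum_{n=2}^6(16-n)=120$ times. There are on average $256^{m-j-1}$ such calls. By Wald's identity, the expected number of ticks at which register $j$ is active is at least

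$$
\tfrac{120}{256}(1-3^{-1/2})\,256^m\ge256^m/6 .
$$

Let $S$ be the set of active registers at a tick. The expected number of ticks is $256^m$, so Cauchy–Schwarz gives

$$
\mathbb E\sum_{\text{ticks}}|S|^2\ge m^2\,256^m/36.\tag{4}
$$

*Step 3: the effects of active registers add up.* Fix the state at the start of a tick. Let $R_\sigma$ be the law after the bias update. Write $\Phi$ and $\Phi_\sigma$ for the distribution functions of $R$ and $R_\sigma$. For $j\in S$, put $f_j=\mathbb E_\sigma[\sigma_j(\Phi_\sigma-\Phi)]$. Since $R$ is affine in each bias,

$$
f_j=\tfrac18\,16^{-j}\Big(\mathbf 1_{\ell_j[-n_j-1,\,-n_j+1)}-\mathbf 1_{\ell_j[n_j-1,\,n_j+1)}\Big)*R_{-j},
$$

where $R_{-j}$ omits register $j$ from the convolution.

The law $R_{-j}$ is supported in $\ell_j(16\mathbb Z+(-1,1))$. The two terms of $f_j$ thus vanish outside the respective sets $\ell_j(16\mathbb Z\mp n_j+(-2,2))$. These sets are disjoint because $2\le|n_j|\le6$. Therefore $\int|f_j|=\ell_0/2$, and $|f_j|$ is a nonnegative combination of indicators of intervals of length $2\ell_j$.

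For $j\ge1$, every $f_i$ with $i<j$ vanishes outside

$$
V_j=\ell_j\mathbb Z+\{\pm n_{j-1}\ell_{j-1}\}+[-2\ell_{j-1},2\ell_{j-1}].
$$

This set is $\ell_j$-periodic and occupies at most half of each period. Put $V_0=\emptyset$. Then $\int_{\mathbb R\setminus V_j}|f_j|\ge\ell_0/4$ for each $j\in S$, and the sets $\{f_j\ne0\}\setminus V_j$ are pairwise disjoint. Hence

$$
\mathbb E_\sigma W_1(R_\sigma,R)=\int\mathbb E_\sigma|\Phi_\sigma-\Phi|\ge\int\max_{j\in S}|f_j|\ge\frac{|S|\ell_0}4.\tag{5}
$$

*Step 4: accounting.* By (5) and Lemma A.2, a bias update lowers the conditional expectation of $H(R)$ by at least $c|S|^2\ell_0^2/\Lambda_{8m+2}$. The subsequent convolution raises $H(R)$ by at most $u_{2m}\ell_0^2$. Closing a register cannot raise its conditional expectation, by concavity.

The process has finitely many states and finite expected duration. Optional stopping and (4) give

$$
H(P*\tau_{\ell_m})-H(P)\le256^m\ell_0^2\Big(u_{2m}-\frac{cm^2}{\Lambda_{8m+2}}\Big).
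$$

Since $256^m\ell_0^2=256^{-m}$, taking the supremum over $P$ proves the lemma. ∎

*Proof of Proposition 5.1.* Lemma A.3, (3), and Lemma A.1 give

$$
cm^2/\Lambda_{8m+2}\le u_{2m}\le32\,h(1)\,\Lambda_1\Lambda_{8m+1}.
$$

Thus $\Lambda_{8m+2}\ge cm$, and monotonicity completes the proof. ∎

*Proof of Proposition 5.2.* Now $h(\ell)=\ell^\alpha h(1)$. For $\alpha<2$, Lemma A.1 is the claimed exponential bound, which also makes the series converge.

For $\alpha\ge2$, the sequence $(u_m)$ is bounded by (3). Summing Lemma A.3 over $m=1,2,4,\dots$ gives $\sum_{m=2^i}m^2/\Lambda_{8m+2}<\infty$. This suffices because

$$
\sum_{8m+2\le k<16m+2}\frac k{\Lambda_k}\le\frac{144m^2}{\Lambda_{8m+2}}.
$$

If $\alpha>2$, then $u_m\to0$ by (3). But Lemma A.3 gives $u_{2^i}\ge c/\Lambda_9$ for all $i\ge1$, so $\Lambda_9=\infty$. ∎

### A.2 Upper bounds

From now on, the constants $c,C>0$ depend only on $d$. The density $\kappa$ is a product of cubic splines, each comparable to $(1-|z_i|)^3$ on $[-1,1]$. It is $C^2$, and $\sqrt\kappa$ is Lipschitz. Define

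$$
\chi_\varepsilon(R;\nu)=\int_{\{R_\varepsilon>0\}}\frac{\nu_\varepsilon^2}{R_\varepsilon}\,dx .
$$

Suppose that $\nu=\mathbb E[\varphi(\delta_Y-\delta_{Y'})]$, where $\varphi$ is a bounded random variable and $Y,Y'\sim R$, with any joint law. We call $\nu$ a *flow on $R$ of cost* $\mathbb E[\varphi^2|Y-Y'|^2]$. Applying the same $T$ to both endpoints shows that

$$
T\nu\text{ is a flow on }TR\text{ of no greater cost.}\tag{6}
$$

**Lemma A.4.**

*(a) A flow of cost $e$ satisfies $\chi_\varepsilon(R;\nu)\le Ce/\varepsilon^2$.*

*(b) Let $R$ have finite support of diameter $D$, and let $\nu\ll R$ have total mass zero. Put $\varepsilon_j=2^j\varepsilon_0$, and suppose that the cubes $y+[-\varepsilon_0,\varepsilon_0]^d$ around the atoms are disjoint. For every $n\ge0$, there is a decomposition $\nu=\nu^0+\dots+\nu^n$ into flows on $R$ such that:*

- *for $j<n$, the cost of $\nu^j$ is at most $C\varepsilon_j^2\chi_{\varepsilon_j}(R;\nu)$;*
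- *the cost of $\nu^n$ is at most $D^2\chi_{\varepsilon_n}(R;\nu)$;*
- *$\chi_\varepsilon(TR;T\nu^n)\le\chi_{\varepsilon_n}(R;\nu)$ for all $\varepsilon$ and $T$.*

*Proof.* (a) Write $K=\kappa(x-Y/\varepsilon)$ and $K'=\kappa(x-Y'/\varepsilon)$. By Cauchy–Schwarz,

$$
\nu_\varepsilon(x)^2=\big(\mathbb E[\varphi(K-K')]\big)^2\le4R_\varepsilon(x)\,\mathbb E\big[\varphi^2(\sqrt K-\sqrt{K'})^2\big].
$$

Divide by $R_\varepsilon$ and integrate, using that $\sqrt\kappa$ is Lipschitz and compactly supported.

(b) Adding an independent fair $\pm\frac14$ to a uniform variable on $[-\frac14,\frac14]$ gives a uniform variable on $[-\frac12,\frac12]$. By successively adding independent noise, we can therefore build a Markov chain $Y\to O_0\to O_1\to\cdots$ with $Y\sim R$ and $(Y,O_j)$ distributed as $(Y,Y+\varepsilon_jZ)$.

Put $\varphi_j=\mathbb E[\frac{d\nu}{dR}(Y)\mid O_j]$. Then

$$
\mathbb E\varphi_j=0,\qquad\mathbb E\varphi_j^2=\chi_{\varepsilon_j}(R;\nu),\qquad\mathbb E[\varphi_j\mid O_{j+1}]=\varphi_{j+1}.
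$$

Since $O_0$ determines $Y$, we have $\nu=\mathbb E[\varphi_0\delta_Y]$. Define $\nu^j=\mathbb E[(\varphi_j-\varphi_{j+1})\delta_Y]$ for $j<n$, and $\nu^n=\mathbb E[\varphi_n\delta_Y]$.

For $j<n$, draw $Y'$ afresh from the conditional law of $Y$ given $O_{j+1}$. Then $\nu^j=\mathbb E[\varphi_j(\delta_Y-\delta_{Y'})]$ and $|Y-Y'|\le4\sqrt d\,\varepsilon_j$. For $j=n$, the same representation holds with an independent $Y'\sim R$, and $|Y-Y'|\le D$.

The last assertion follows from $(\mathbb E[\varphi_nK])^2\le\mathbb EK\cdot\mathbb E[\varphi_n^2K]$, with $K=\kappa(x-T(Y)/\varepsilon)$. ∎

*Proof of Proposition 5.4.* We have $I(Y;Y+\varepsilon Z)=\int(\kappa\log\kappa-P_\varepsilon\log P_\varepsilon)$. As $\varepsilon\to0$, this is $O(\log(1/\varepsilon))$, by the volume of the support of $P_\varepsilon$. As $\varepsilon\to\infty$, it is $O(\varepsilon^{-3/4})$, because $P_\varepsilon-\kappa=O(1/\varepsilon)$ and $z\log z$ is locally $\frac34$-Hölder.

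Hence $H$ is finite. It is nonnegative, strictly concave, translation invariant, and homogeneous of degree $\frac12$. This gives the five axioms other than A3.

For a member $P$ of $Q$, put $\nu=P-\overline P$ and $R^s=\overline P+s\nu$. Taylor's formula gives

$$
\mathrm{EU}(Q)=\mathbb E_Q\int_0^1(1-s)\int_0^\infty\chi_\varepsilon(R^s;\nu)\,\varepsilon^{-1/2}\,d\varepsilon\,ds,
$$

and likewise for $TQ$. For finitely supported $R$, apply Lemma A.4 with $\varepsilon_n=\varepsilon$ and $n$ large. Together with (6), it yields

$$
\chi_\varepsilon(TR;T\nu)^{1/2}\le C\sum_{i\ge0}2^{-i}\chi_{2^{-i}\varepsilon}(R;\nu)^{1/2}.
$$

Take norms in $L^2(\varepsilon^{-1/2}d\varepsilon)$. The change of scale in the $i$th term contributes a factor $2^{i/4}$, so the series converges and $\mathrm{EU}(TQ)\le C\,\mathrm{EU}(Q)$. Proposition 5.1 then shows that A3 fails. ∎

We turn to the functional (2). At $R$, in a direction $\nu$, the first derivative of $J_{k,\varepsilon}$ is $\int S_{k,\varepsilon}\,d\nu$ and the second is $-\Gamma_{k,\varepsilon}(R;\nu)$, where

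$$
S_{k,\varepsilon}(y)=\varepsilon^2\!\int\Psi_k'(R_\varepsilon(x))\,\kappa(x-y/\varepsilon)\,dx,\qquad
\Gamma_{k,\varepsilon}(R;\nu)=\varepsilon^2\!\int\frac{\nu_\varepsilon^2}{R_\varepsilon+\eta_k}\,dx .
$$

**Lemma A.5.** *Uniformly in $k,v,y$, and $R$,*

$$
\int\|\nabla^2S_{k,\varepsilon}(y)\|\,\mu_{k,v}(d\varepsilon)\le C,\qquad
\int|\nabla S_{k,\varepsilon}(y)|\,\mu_{k,v}(d\varepsilon)\le C\,\mathbb E_R|y-Y|.\tag{7}
$$

*Moreover,*

$$
|F(v,P')-F(v,P)|\le C\big(\mathbb V(P')-\mathbb V(P)\big)\quad\text{if }P\le_{\rm cx}P',\tag{8}
$$

$$
F\ge0,\qquad F+|v\,\partial_vF|+|v^2\partial_v^2F|\le C\,\mathbb V(P).\tag{9}
$$

*Proof.* Fix $y$ and put $L(r)=\log(\eta_k+R\{\|Y-y\|_\infty\le r\})$. This function is nondecreasing, with total increase at most $\log(1+2^{9k})\le7k$.

For $\|z\|_\infty=1-\gamma$ with $0<\gamma\le1$, the bounds on $\kappa$ give

$$
c\gamma^{3d}e^{L(\gamma\varepsilon/2)}\le\eta_k+R_\varepsilon(y/\varepsilon+z)\le Ce^{L(2\varepsilon)}.
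$$

Since $\int\nabla^2\kappa=0$, we can write

$$
\nabla^2S_{k,\varepsilon}(y)=\int\big[L(2\varepsilon)-\log(\eta_k+R_\varepsilon(y/\varepsilon+z))\big]\nabla^2\kappa(z)\,dz .
$$

The bracket has absolute value at most $L(2\varepsilon)-L(\gamma\varepsilon/2)+C\log(4/\gamma)$. By Fubini's theorem,

$$
\int_0^\infty\big[L(2\varepsilon)-L(\gamma\varepsilon/2)\big]\frac{d\varepsilon}\varepsilon\le7k\log(4/\gamma).
$$

The measure $\mu_{k,v}$ has mass $\pi$ and is bounded by $d\varepsilon/(k\varepsilon)$. The $\mu_{k,v}$-integral of the absolute bracket is thus at most $C\log(4/\gamma)$, which is integrable in $z$. This proves the first bound in (7).

The second follows because $\int\nabla S_{k,\varepsilon}\,dR=-\varepsilon\int\nabla[\Psi_k(R_\varepsilon)]\,dx=0$, so that $\nabla S_{k,\varepsilon}(y)=\mathbb E_R[\nabla S_{k,\varepsilon}(y)-\nabla S_{k,\varepsilon}(Y)]$.

If $P\le_{\rm cx}P'$, the theorem of Strassen (1965) provides $Y\sim P$ and $Y'\sim P'$ with $\mathbb E[Y'\mid Y]=Y$. Expand $S_{k,\varepsilon}(Y')$ around $Y$. The linear term has mean zero, so (7) bounds the derivative of $F$ along the segment from $P$ to $P'$ by $C\,\mathbb E|Y'-Y|^2=C(\mathbb V(P')-\mathbb V(P))$. This proves (8).

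Jensen's inequality gives $J_{k,\varepsilon}\ge0$. Comparing $P$ with the point mass at its mean gives $F\le C\,\mathbb V(P)$. Finally, the density $w$ of $\mu_{k,v}$ satisfies $|v\,\partial_vw|\le w$ and $|v^2\partial_v^2w|\le w$, which proves (9). ∎

Let $G(t,v,P)$ be the expression minimized in (2).

**Lemma A.6.** *Let $c_0$ be sufficiently small, and suppose that $R$ is not a point mass.*

*(a) $G(\cdot,\cdot,R)$ has a unique minimizer $(t,v)$, and $\mathbb V(R)/3\le v\le C\operatorname{diam}(\operatorname{supp}R)^2$.*

*(b) If $R$ is a finite mixture with positive weights, then $H$ is locally $C^2$ in the weights. Its second derivative in direction $\nu$ is $-q_R(\nu)$, where $q_R$ is a nonnegative quadratic form on the zero-mass measures with bounded density with respect to $R$. Every flow of cost $e$ satisfies $q_R(\nu)\le Ce$.*

*Proof.* The function $\rho$ is jointly convex. Indeed, $w\log(w/v)$ is convex in $(w,v)$ and increasing in $w\ge v$, and we substitute $w=|x|^2+v$. With $r=|x|^2/v$, differentiation gives

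$$
\partial_v\rho=\log(1+r)-r,\qquad v\,\partial_v^2\rho=\frac{r^2}{1+r},
$$

$$
\|\nabla_x^2\rho\|\le6+2\log(1+r),\qquad\sqrt v\,|\nabla_x\partial_v\rho|\le2\sqrt r.\tag{10}
$$

(a) By Jensen's inequality, $G\ge v+\mathbb E|Y-t|^2+\mathbb V(R)\log(1+\mathbb V(R)/v)$. Hence the infimum is attained.

At any critical point, put $r=|Y-t|^2/v$. By (9), for small $c_0$,

$$
\big|\mathbb E[r-\log(1+r)]-1\big|=c_0|\partial_vF|\le\tfrac1{10}\mathbb Er .
$$

Since $\frac r2-\frac15\le r-\log(1+r)\le\frac{r^2}{1+r}$, it follows that

$$
\mathbb Er\le3,\qquad\mathbb E\frac{r^2}{1+r}\ge0.7.\tag{11}
$$

Consider Hessians at this point with respect to increments $(x,\sqrt v\,z)$ of $(t,v)$. The Hessian form $B$ of $\mathbb E\rho$ is nonnegative. By (10) and (11), it satisfies $B(x,0)\le9|x|^2$ and $B(0,z)\ge0.7z^2$. Therefore

$$
B(x,z)\ge\tfrac19B(x,z)\ge\tfrac19\big(\tfrac12B(0,z)-B(x,0)\big)\ge\tfrac1{30}z^2-|x|^2 .
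$$

The quadratic term of $G$ adds $2|x|^2$, while $c_0F$ contributes at most $Cc_0z^2$ in absolute value. For small $c_0$, the full Hessian $M$ thus satisfies $M\succeq c\,\mathrm{Id}$.

The function $G$ is strongly convex in $t$. Minimizing over $t$ leaves a $C^2$ function of $v$ whose critical points are all nondegenerate minima, so it has only one.

The lower bound on $v$ follows from (11). For the upper bound, use $v\le H(R)$ and evaluate $G$ at the mean and the squared diameter.

(b) For fixed $k$, we have $\|\nabla^2S_{k,\varepsilon}\|\le Ck$. Together with Lemma A.4(a), this bounds $J_{k,\varepsilon}$ and its first two derivatives in the weights, uniformly in $\varepsilon$ and locally uniformly in the weights. After integration against $\mu_{k,v}$, the bounds are uniform in $k$ by (7). We may therefore differentiate under the integrals and the sum, and $G$ is $C^2$.

By the implicit function theorem, $H$ is $C^2$, with

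$$
q_R(\nu)=c_0\sum_k\lambda_k\int\Gamma_{k,\varepsilon}(R;\nu)\,\mu_{k,v}(d\varepsilon)+g(\nu)^\top M^{-1}g(\nu).
$$

Here $g(\nu)$ is the derivative of $(\nabla_tG,\sqrt v\,\partial_vG)$ in direction $\nu$. For a flow of cost $e$, the first term is at most $Ce$ by Lemma A.4(a).

Each coordinate of $g(\nu)$ has the form $\int f\,d\nu$. By (7), (10), and (11), these functions satisfy $|\nabla f(y)|\le C(1+|y-t|/\sqrt v)$. Thus

$$
\Big|\int f\,d\nu\Big|\le C\,\mathbb E\Big[|\varphi|\,|Y-Y'|\Big(1+\frac{|Y-t|+|Y'-t|}{\sqrt v}\Big)\Big]\le C\sqrt e,
$$

by Cauchy–Schwarz and (11). Since $M\succeq c\,\mathrm{Id}$, the second term is also at most $Ce$. ∎

*Proof of Proposition 5.3.* We first verify the axioms and then bound the amplification.

*Axioms.* The functional (2) is nonnegative, translation invariant, and homogeneous of degree two. As an infimum of concave functionals, it is concave. By (8) and convexity of $\rho$, every $G(t,v,\cdot)$ is monotone in the convex order when $c_0$ is small. The infimum inherits this property, which is A3.

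Let $Q$ have at least two distinct members. Then $\overline P$ is not a point mass. Using its minimizer $(\bar t,\bar v)$ as a competitor for each member gives

$$
\mathrm{EU}(Q)\ge c_0\sum_k\lambda_k\int\Delta_k(\varepsilon)\,\mu_{k,\bar v}(d\varepsilon),\qquad
\Delta_k(\varepsilon)=J_{k,\varepsilon}(\overline P)-\mathbb E_QJ_{k,\varepsilon}(P)\ge0.\tag{12}
$$

If the right side vanished, strict concavity of $\Psi_k$ would give $P_\varepsilon=\overline P_\varepsilon$ for every member and almost every $\varepsilon$. Letting $\varepsilon\to0$ would make all members equal. Hence $H$ is strictly concave, and therefore admissible.

*Amplification.* Suppose that $Q$ also has precision $k\in\mathcal K$, and let $D$ be the diameter of the support of $\overline P$. We may assume that $T\overline P$ is not a point mass, since otherwise $\mathrm{EU}(TQ)=0$.

For a member $P$, put $\nu=P-\overline P$ and $R^s=\overline P+s\nu$. The function $s\mapsto H(TR^s)$ is concave and an infimum of continuous functions, so it is continuous on $[0,1]$. In Taylor's formula, the linear terms cancel on averaging over $Q$. We obtain

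$$
\mathrm{EU}(TQ)=\mathbb E_Q\int_0^1(1-s)\,q_{TR^s}(T\nu)\,ds,\qquad
\Delta_k(\varepsilon)=\mathbb E_Q\int_0^1(1-s)\,\Gamma_{k,\varepsilon}(R^s;\nu)\,ds.\tag{13}
$$

Set $\varepsilon_*=2^{-k}D/(8\sqrt d)$. Choose $\varepsilon_0\in[\varepsilon_*,2\varepsilon_*]$ and put $\varepsilon_j=2^j\varepsilon_0$. The cubes in Lemma A.4(b) are disjoint, and $D\le C\varepsilon_k$. Fix $s<1$ and write $R=R^s$. Since $\sqrt{q_{TR}}$ is a seminorm, Lemmas A.4(b) and A.6(b), together with (6), give

$$
q_{TR}(T\nu)^{1/2}\le C\sum_{j=0}^k\varepsilon_j\,\chi_{\varepsilon_j}(R;\nu)^{1/2}.\tag{14}
$$

We next replace $\chi$ by its regularized version $\Gamma$. Let $\varphi=d\nu/dR$. The ratio $\nu_\varepsilon/R_\varepsilon$ is a conditional expectation of $\varphi$, and the support of $R_\varepsilon$ has volume at most $2^{k+d}$. By Cauchy–Schwarz and conditional Jensen,

$$
\chi_\varepsilon(R;\nu)-\varepsilon^{-2}\Gamma_{k,\varepsilon}(R;\nu)
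=\int\Big(\frac{\nu_\varepsilon}{R_\varepsilon}\Big)^2\frac{\eta_k}{R_\varepsilon+\eta_k}R_\varepsilon\,dx
\le\|\varphi\|_{L^4(R)}^2\,(\eta_k2^{k+d})^{1/2}.
$$

Put $\|\nu\|_\infty=\max_y|\nu(\{y\})|$. Since $R\ge(1-s)\overline P$ and the atoms of $\overline P$ have mass at least $2^{-k}$,

$$
\|\varphi\|_{L^4(R)}^2\le(1-s)^{-3/2}\,4^k\|\nu\|_\infty^2 .
$$

Substituting into (14), and using $\eta_k=2^{-9k}$ and $\sum_j\varepsilon_j\le CD$, gives

$$
q_{TR}(T\nu)\le Ck\sum_{j=0}^k\Gamma_{k,\varepsilon_j}(R;\nu)+C(1-s)^{-3/2}\,4^{-k}D^2\|\nu\|_\infty^2.\tag{15}
$$

At scale $\varepsilon_0$, the smoothed atoms have disjoint supports and $R_{\varepsilon_0}+\eta_k\le C$. Hence $\Gamma_{k,\varepsilon_0}(R;\nu)\ge c\,4^{-k}D^2\|\nu\|_\infty^2$ for every $s$. After integration against $(1-s)\,ds$, the last term of (15) is therefore absorbed by the term $j=0$. By (13),

$$
\mathrm{EU}(TQ)\le Ck\sum_{j=0}^k\Delta_k(2^j\varepsilon_0).
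$$

Averaging over $\varepsilon_0$ with respect to $d\varepsilon_0/\varepsilon_0$ yields

$$
\mathrm{EU}(TQ)\le Ck\int_{\varepsilon_*}^{2^{k+1}\varepsilon_*}\Delta_k(\varepsilon)\,\frac{d\varepsilon}\varepsilon.\tag{16}
$$

Two atoms of $\overline P$ are at distance $D$, so $\mathbb V(\overline P)\ge2^{-k-1}D^2$. Lemma A.6(a) then gives $c\,2^{-k}D^2\le\bar v\le CD^2$. On the range of integration in (16), we thus have $|\log(\varepsilon/\sqrt{\bar v})|\le Ck$, and hence $\mu_{k,\bar v}(d\varepsilon)\ge c\,d\varepsilon/(k\varepsilon)$. Comparing (16) with (12) proves

$$
\Lambda_k\le Ck^2/\lambda_k=O(a_{k/2})\qquad(k\in\mathcal K).
$$

For an arbitrary precision $n$, choose $k\in\mathcal K$ with $k/2\le n<k$. Then $\Lambda_n\le\Lambda_k=O(a_{k/2})=O(a_n)$. ∎
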